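# Polynomial-Time Compression of k-Means to Õ(k/ε³) Bits, with Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the k-means problem one looks for $k$ centers in $\mathbb R^d$ that minimize the sum of squared distances from $n$ given points to their nearest centers. Approximation schemes based on weak coresets shrink the input in polynomial time and then search what is left. We ask how many bits must be left.

We compress every instance with coordinates in $\{1,\dots,\Delta\}$, in randomized polynomial time, to $\tilde O(\min\{k/\epsilon^3,\ k^3/\epsilon^2\})$ bits. Here $\tilde O$ hides factors polylogarithmic in $n,d,\Delta$ and $1/\epsilon$. These bits determine the optimal cost up to a factor $1\pm\epsilon$, and a solution computed from them lifts to a $(1+\epsilon)$-approximation for the input.

Assuming $\mathrm{NP}\not\subseteq\mathrm{coNP/poly}$, we show for every $\delta>0$ that no such compression has size $k^{1+o(1)}/\epsilon^{3-\delta}$ or $k^{1-\delta}\mathrm{poly}(1/\epsilon)$, and that none has size $1/\epsilon^{2-\delta}$ for any fixed $k\ge2$. Under this assumption, the best exponent of $1/\epsilon$ is therefore 3 when the size is nearly linear in $k$, and 2 when $k\ge2$ is fixed.

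**Categories and Subject Descriptors:** F.1.3 Complexity Measures and Classes; F.2.2 Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

**Keywords:** k-means, weak coresets, instance compression, dimension reduction

## 1. INTRODUCTION

A large data set is often replaced by a small summary before it is clustered. For k-means this idea also underlies fast approximation schemes: a polynomial-time phase computes the summary, and an exponential-time phase sees nothing else. It is natural to ask how far the first phase can go.

Har-Peled and Mazumdar [20] gave summaries, called coresets, of size exponential in $d$. Feldman, Monemizadeh and Sohler [17] showed that $\mathrm{poly}(k/\epsilon)$ points suffice for a *weak* coreset, which preserves just enough solutions to include a nearly optimal one. They then applied a random projection, leaving only $\mathrm{poly}(k/\epsilon)$ numbers for the exhaustive search. Both steps have since been improved. Strong coresets, which preserve all solutions, have $\tilde O(\min\{k^{3/2}/\epsilon^2,k/\epsilon^4\})$ points [11]. Approximation-preserving coresets have $\tilde O(k/\epsilon^3)$ points [33]. The dimension can be reduced to $O(k/\epsilon)$ [8] or $\tilde O(1/\epsilon^2)$ [30]. Combining these results gives summaries of $\tilde O(k/\epsilon^5)$ or $\tilde O(k^{5/2}/\epsilon^3)$ bits.

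The known size lower bounds do not apply to the first phase. They are information-theoretic, and they concern summaries that evaluate every solution [10, 21, 34] or that are built before the whole input is known [13]. An algorithm that sees the whole input and has unlimited time can just write down the answer. Any general obstacle must therefore be computational.

**Our results.** We give a randomized polynomial-time compression to
$$\tilde O\big(\min\{k/\epsilon^3,\ k^3/\epsilon^2\}\big)$$
bits that preserves the optimal cost and a nearly optimal solution (Theorem 10). Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, which would collapse the polynomial hierarchy, the following sizes are impossible for every $\delta>0$ (Theorem 16):

- $k^{1+o(1)}/\epsilon^{3-\delta}$;
- $k^{1-\delta}\mathrm{poly}(1/\epsilon)$;
- $1/\epsilon^{2-\delta}$, for any fixed $k\ge2$.

The lower bounds put no restriction on the form of the summary. They cover randomized schemes that preserve the optimal cost, and deterministic schemes that only preserve a solution.

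The first bound holds already for inputs with at most $k/\epsilon$ distinct points. For such inputs a random projection is thus a nearly optimal compression. In particular, under the same assumption, no polynomial-time map with polylogarithmic precision preserves the optimal cost in dimension $k^{o(1)}/\epsilon^{2-\delta}$, even if it is nonlinear and depends on the data (Corollary 17).

Our summaries are data structures rather than point sets, and their size contains powers of $\log(nd\Delta/\epsilon)$. The first lower bound takes $k$ to be a power of $1/\epsilon$ that grows as $\delta\to0$. We do not determine the trade-off between this range and fixed $k$.

**Our techniques.** Both algorithms sample points in proportion to their squared distance from an approximate solution, as in [17]. Many samples are stored coarsely and few precisely, which is the multilevel Monte Carlo method [19]. The second algorithm also uses that the coarse levels depend on only a few coordinates of the centers.

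For the lower bounds we encode the OR of many formulas in one instance, following [12, 15, 18]. In the main construction, each of about $k/\epsilon$ points carries about $1/\epsilon^2$ bits in its distances to as many heavy sites. A solution reads one bit per point by pulling one of these sites slightly closer. The difficulty is that when many well-separated sites are almost equally close to a point, their mean is much closer. A center placed there could destroy the encoding. We arrange the sites by the incidences between subspaces over a finite field, so that no new center helps many points.

**Other related work.** Conditional lower bounds on the *time* needed by the second phase appear in [9, 24]. Charikar and Waingarten [7] sketch the optimal clustering cost in $\mathrm{poly}(k,1/\epsilon,\log nd)$ bits. Lokshtanov et al. [29] developed the general theory of approximate kernels. Our construction borrows the representation of an edge by a sum of unit vectors from [3], and the merging of many vertices into one cluster from [9]. A constraint graph that serves all formulas is a universal factor graph [16]. The subspace geometry is familiar from hardness of approximation [4, 25]. For two clusters we invert an operator on the Boolean cube, as Li, Wang and Woodruff [28] do for subspace sketches.

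## 2. PRELIMINARIES

The input is a multiset $\mathcal P$ of $n$ points in $\{1,\dots,\Delta\}^d$, an integer $k\le n$, and $0<\epsilon<1/3$. A point of weight $w$ stands for $w$ copies. We write $\mathbf{cost}(C)=\sum_{x\in\mathcal P}\mathrm{dist}(x,C)^2$, and $\mathbf{OPT}$ for its minimum over sets of $k$ centers.

The cost of a partition is obtained by serving each part from its centroid. It is a nonnegative combination of squared pairwise distances, and its minimum over partitions into $k$ parts is $\mathbf{OPT}$. Some optimal partition keeps the copies of each point together. Moving the center of a part of size $n_j$ away from its centroid by a vector $v$ adds $n_j\|v\|^2$ to the cost.

We write $X\lesssim Y$, or $X=\tilde O(Y)$, if $X\le Y\log^{O(1)}(nd\Delta/\epsilon)$.

**Definition 1 (Compression).** *A compression of size $S$ is a randomized algorithm that runs in time polynomial in the input length and $1/\epsilon$ and outputs $\tilde O(S)$ bits, together with an arbitrary function of these bits, the solver. With probability at least $0.9$ the solver must return a number in $(1\pm\epsilon)\mathbf{OPT}$.*

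*The compression lifts solutions if the solver also returns a string from which a polynomial-time algorithm, given the input and the random bits, finds a $(1+\epsilon)$-approximate solution with probability at least $0.9$. A deterministic lossy compression uses no randomness and has to lift solutions, but need not return a number.*

We use three known results.

**LEMMA 2 (Johnson–Lindenstrauss, see [1]).** *Let $0<\sigma\le1$, and fix $m\ge2$ pairs of vectors $(u,v)$. A suitably scaled random sign matrix $J$ with $O(\sigma^{-1}\log m)$ rows satisfies $|\langle Ju,Jv\rangle-\langle u,v\rangle|\le\sqrt\sigma\|u\|\|v\|$ for all the pairs with probability at least $1-1/m$.*

**LEMMA 3 (Conditional expectations, see [2]).** *Given $v_1,\dots,v_m\in\mathbb Q^T$, one can find in deterministic polynomial time a vector $\mu\in\{\pm1\}^T$ with $|\langle\mu,v_i\rangle|=O(\sqrt{\log 2m})\,\|v_i\|$ for all $i$.*

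**LEMMA 4.** *Let $t=t(s)$ be polynomially bounded and tend to infinity. Consider deciding whether at least one of $t$ given 3-CNF formulas of length $s$ is satisfiable. Each of the following implies $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.*

*(i) (Drucker [15].) A randomized polynomial-time algorithm outputs $o(t)$ bits, and a fixed function of these bits gives the answer with probability at least $0.9$.*

*(ii) (Dell and van Melkebeek [12], after [18].) A deterministic polynomial-time algorithm finds the answer after sending $O(t)$ bits to an oracle of unlimited power and reading its reply.*

## 3. THE COMPRESSION SCHEMES

We assume that $\mathcal P$ has more than $k$ distinct points, since otherwise $\mathbf{OPT}=0$. Both schemes compute a constant-factor approximation whose $k$ centers are input points [23]. We call these centers *anchors*. Let $a_x$ be the anchor nearest to $x$, and put
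$$u_x=x-a_x,\qquad \rho_x=\|u_x\|,\qquad \Lambda=\sum_x\rho_x^2=\Theta(\mathbf{OPT}).$$
A *sample* is a point $x$ drawn with probability $\rho_x^2/\Lambda$. Samples are independent, and each is stored with $\rho_x$ and the index of $a_x$. We also store $\Lambda$ and, for every anchor, the number of its points and the sum of their $\rho_x$.

Let $L=\lceil\log_2(1/\epsilon)\rceil$ and $\sigma_\ell=2^{-\ell}$. For a set $C$ of centers put $R_x=\mathrm{dist}(a_x,C)$ and
$$\phi(x)=\min_{c\in C}\big(\|c-a_x\|^2-2\langle u_x,c-a_x\rangle\big).\tag{1}$$
Then $\mathbf{cost}(C)=\Lambda+\sum_x\phi(x)$.

All stored numbers, and all numbers chosen by the solver, have $O(\log(nd\Delta/\epsilon))$ bits in fixed-point notation. We suppress the rounding. The expressions below have polynomially bounded Lipschitz constants, and the one certificate that has to pass a test does so with a factor two to spare.

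**The first scheme.** Before computing the anchors, we apply Lemma 2 to reduce the dimension to $\tilde O(1/\epsilon^2)$. This preserves the cost of every partition up to a factor $1\pm\epsilon$. A solution is lifted by taking the centroids, in the original space, of the partition it induces.

We store the anchors and $m=\lceil k/\epsilon\rceil$ samples $x_1,\dots,x_m$ in full. A *candidate* is specified by a label in $\{1,\dots,k\}$ for each of these samples, and by an integer $1\le n_j\le n$ and a list of $\lceil1/\epsilon\rceil$ anchors for each label $j$. Its $j$th center is
$$(\text{mean of list }j)+\frac1{n_j}\sum_{i\text{ with label }j}\frac{\Lambda}{m\rho_{x_i}^2}u_{x_i}.$$
There are $2^{\tilde O(k/\epsilon)}$ candidates.

A *probe* of a vector $u\ne0$ is an index $i$ drawn with probability $u_i^2/\|u\|^2$, stored with $\|u\|^2/u_i$. A *sketch* contains, for each $\ell=1,\dots,L$, a set of $4^{L-\ell}$ samples. For each such sample $x$ it holds $O(\log(k/\epsilon))$ batches of $4^\ell$ probes of $u_x$. A sketch has $\tilde O(1/\epsilon^2)$ bits. We store $\tilde O(k/\epsilon)$ independent sketches, so the total size is $\tilde O(k/\epsilon^3)$. The solver returns the candidate with the smallest estimate (see Lemma 6).

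**The second scheme.** For $\ell=0,\dots,L$, let $V_\ell$ be the span of the anchors and the top $\min\{d,2^\ell k\}$ eigenvectors of $\sum_xu_xu_x^{\mathsf T}$. Let $\Pi_\ell$ be the projection onto $V_\ell$. Vectors in these spaces, including the anchors, are stored in nested orthonormal bases. Let $J_\ell$ be a matrix from Lemma 2 with $\sigma=\sigma_\ell$, for polynomially many pairs. At level $\ell$ we draw $t_\ell=\lceil k^2\sigma_\ell/\epsilon^2\rceil$ samples and store for each of them
$$y_\ell(x)=(\Pi_\ell u_x,\ J_0u_x,\dots,J_\ell u_x).$$
This vector has $\tilde O(k/\sigma_\ell)$ coordinates, so the total size is $\tilde O(k^3/\epsilon^2)$.

A *certificate* specifies, for each $j\le k$, a center $c_j\in V_L$, a number $r_j>0$, and vectors $z_{j,0},\dots,z_{j,L}$ with $z_{j,L}=0$. Let $C$ be its set of centers and define
$$\phi_{j,\ell}(x)=\|c_j-a_x\|^2-2\langle\Pi_\ell u_x,c_j-a_x\rangle-2\langle J_\ell u_x,z_{j,\ell}\rangle .$$
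Then $\phi=\min_j\phi_{j,L}$. For $\ell\ge1$ we have $\phi_{j,\ell-1}(x)-\phi_{j,\ell}(x)=2\langle y_\ell(x),\delta_{j,\ell}\rangle$, where
$$\delta_{j,\ell}=\big((\Pi_\ell-\Pi_{\ell-1})c_j,\ 0,\dots,0,\ -z_{j,\ell-1},\ z_{j,\ell}\big).$$
The certificate is *valid* if, for all $j$, all $\ell\ge1$ and all samples $x$ of level $\ell$,
$$\|\delta_{j,\ell}\|\le\sqrt{\sigma_\ell}\,r_j\qquad\text{and}\qquad|\langle y_\ell(x),\delta_{j,\ell}\rangle|\le\sigma_\ell r_j\rho_x.\tag2$$

Put $U_{-1}(x)=R_x^2+2\rho_xR_x$ and
$$U_\ell(x)=\min\Big\{U_{\ell-1}(x),\ \min_j\big(\phi_{j,\ell}(x)+8\sigma_\ell r_j\rho_x+2L\epsilon r_j^2\big)\Big\}.$$
The function $h_\ell=U_{\ell-1}-U_\ell$ is nonnegative. It vanishes where $\rho_x=0$, and it can be evaluated on the samples of level $\ell$. With $\theta_\ell=k^2/(\sigma_\ell\epsilon\Lambda)$ we estimate its sum by
$$H_\ell=\frac1{\theta_\ell}\sum_{x\text{ sampled at level }\ell}\ln\Big(1+\frac{\theta_\ell\Lambda h_\ell(x)}{t_\ell\rho_x^2}\Big).$$
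The logarithmic damping is due to Catoni [6]. The *value* of the certificate is $\Lambda+\sum_xU_{-1}(x)-\sum_\ell H_\ell$, which can be computed from the stored data. The solver returns the centers and the value of a valid certificate of smallest value.

## 4. ANALYSIS

**Overview.** For the first scheme we show that some candidate is good and that all candidates are estimated well. For the second we show that the tests (2) carry over from the samples to $\mathcal P$. It follows that no valid certificate has a value much below its cost. We then exhibit a valid certificate of nearly optimal value. Throughout, $P_1,\dots,P_k$ is an optimal partition, with sizes $n_j\ge1$ and centroids $c_j^*$.

**Some candidate is nearly optimal.** The next lemma is a variant of the centroid arguments in [17, 22].

**LEMMA 5.** *With probability $0.99$, some candidate has cost $(1+O(\epsilon))\mathbf{OPT}$.*

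*Proof.* Label each sample by its optimal part and use the true sizes $n_j$. Let list $j$ consist of the anchors of independent uniform points of $P_j$. The $j$th center then has expectation $c_j^*$ and variance at most
$$\frac{\epsilon}{n_j}\sum_{x\in P_j}\|a_x-c_j^*\|^2+\frac{\Lambda}{mn_j}.$$
Multiplying by $n_j$ and summing gives $O(\epsilon)\mathbf{OPT}$. Markov's inequality finishes the proof. □

**All candidates are estimated well.**

**LEMMA 6.** *For a fixed set $C$ of $k$ centers, one sketch yields a number in $(1\pm\tilde O(\epsilon))\mathbf{cost}(C)$ with probability $2/3$. With probability $0.99$, the median over all sketches has this accuracy for every candidate.*

*Proof.* For a probe $i$ of $u$ and any vector $v$, the number $\|u\|^2v_i/u_i$ has mean $\langle u,v\rangle$ and second moment at most $\|u\|^2\|v\|^2$. At level $\ell$, the median of the batch means is therefore within $2\sigma_\ell\|u\|\|v\|$ of $\langle u,v\rangle$, except with probability $\sigma_L^2/k$. We truncate it to absolute value at most $\|u\|\|v\|$.

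Only centers within distance $R_x+2\rho_x$ of $a_x$ can attain the minimum in (1). Restrict the minimum to these centers and insert the estimates. The result $\hat\phi_\ell(x)$ satisfies
$$\mathbf E\big(\hat\phi_\ell(x)-\phi(x)\big)^2=O\big(4^{-\ell}\rho_x^2(R_x+\rho_x)^2\big).$$
The same holds for $\hat\phi_0(x)=R_x^2$. A subset of the probes of level $\ell$ also gives $\hat\phi_{\ell-1}(x)$.

Our estimate is $\Lambda+\sum_xR_x^2$ plus, for each $\ell$, the average of $\Lambda\rho_x^{-2}(\hat\phi_\ell(x)-\hat\phi_{\ell-1}(x))$ over the samples of level $\ell$. Its mean is $\Lambda+\sum_x\mathbf E\hat\phi_L(x)$. Since $\sum_x(R_x+\rho_x)^2=O(\mathbf{cost}(C))$, its bias is $O(\epsilon)\mathbf{cost}(C)$ and its variance is $O(L4^{-L}\Lambda\,\mathbf{cost}(C))$. Chebyshev's inequality gives the first claim. The sketches are independent of the candidates, so Chernoff's bound and a union bound give the second. □

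**The tests carry over to the input.** We turn to the second scheme. Put $v_{j,\ell}=(\Pi_L-\Pi_\ell)c_j^*$. We condition on the event, of probability $0.99$, that every $J_\ell$ satisfies Lemma 2 for all pairs of the vectors $u_x$ and $v_{j,\ell}$, equal or not. In particular $\|y_\ell(x)\|\le Y\rho_x$ for $Y=\sqrt{2L+3}$. The next proof is the PAC-Bayesian argument for margins [26].

**LEMMA 7.** *With probability $0.99$ the following holds for all $\ell$, all vectors $\delta$ and all $\tau>0$. If $|\langle y_\ell(x),\delta\rangle|\le\tau\rho_x$ for every sample of level $\ell$, then*
$$\sum_{x:\ |\langle y_\ell(x),\delta\rangle|>4\tau\rho_x}\langle y_\ell(x),\delta\rangle^2\ \lesssim\ \frac{\Lambda\|\delta\|^2}{t_\ell}.$$

*Proof.* Assume $\|\delta\|=1$, and write $\hat y_x=y_\ell(x)/\rho_x$ for $\rho_x>0$. Fix a power of two $s\in[1/t_\ell,Y]$. For a vector $w$, let $p(w)$ be the probability that a sample has $|\langle\hat y_x,w\rangle|>3s/2$. Let $I(w)$ indicate that none of the $t_\ell$ samples does. Then $\mathbf E[I(w)e^{t_\ell p(w)}]\le1$.

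Let $\Gamma$ be the centered Gaussian measure with standard deviation $\varsigma=s/(Y\sqrt{8\ln4n})$ in each coordinate. By Markov's inequality, with probability $0.99$ we have $\int Ie^{t_\ell p}\,d\Gamma\lesssim1$ for all pairs $(\ell,s)$.

The set $B=\{w:|\langle\hat y_x,w\rangle|\le s/2\text{ for all }x\}$ is symmetric and has $\Gamma(B)\ge1/2$. Hence $\Gamma(\delta+B)\ge\frac12e^{-1/(2\varsigma^2)}$. If $s\ge\tau$, every $w\in\delta+B$ has $I(w)=1$ and $p(w)\ge\Pr[|\langle\hat y_x,\delta\rangle|>2s]$. So this last probability is $\tilde O(1/(t_\ell s^2))$.

The points with $2s<|\langle\hat y_x,\delta\rangle|\le4s$ therefore contribute $\tilde O(\Lambda/t_\ell)$ to the sum. We add this up over the logarithmically many $s\ge\tau$. The points left over have $|\langle\hat y_x,\delta\rangle|\le4/t_\ell$ and contribute $O(\Lambda/t_\ell)$. □

**LEMMA 8.** *With probability $0.99$, for all certificates and all $\ell$,*
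$$-\tilde O(\epsilon\Lambda)\ \le\ \sum_xh_\ell(x)-H_\ell\ \le\ \sum_{x:\rho_x>0}h_\ell(x)\min\Big\{1,\frac{\epsilon h_\ell(x)}{\sigma_\ell^2\rho_x^2}\Big\}+\tilde O(\epsilon\Lambda).$$

*Proof.* A random variable $X\ge0$ satisfies $\mathbf E(1+X)\le e^{\mathbf EX}$ and
$$\mathbf E(1+X)^{-1}\le\exp\big(-\mathbf EX+\mathbf E[X\min\{1,X\}]\big).$$
Apply these to $X=\theta_\ell\Lambda h_\ell(x)/(t_\ell\rho_x^2)\le\epsilon h_\ell(x)/(\sigma_\ell\rho_x)^2$ and multiply over the samples. By Markov's inequality, each of the two bounds holds with error term $N/\theta_\ell$, except with probability $e^{-N}$.

The function $h_\ell$ depends on the certificate only through $\Pi_\ell c_j$, $\|c_j\|^2$, $r_j$ and $z_{j,0},\dots,z_{j,\ell}$. These take $\tilde O(k^2/\sigma_\ell)$ bits in all. So $N=\tilde O(k^2/\sigma_\ell)$ suffices for a union bound, and $N/\theta_\ell\lesssim\epsilon\Lambda$. □

**The best certificate is nearly optimal.**

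**LEMMA 9.** *Suppose the events of Lemmas 7 and 8 hold. Then every valid certificate has value at least $\mathbf{cost}(C)-\tilde O(\epsilon\Lambda)$, and some valid certificate has value at most $\mathbf{OPT}+\tilde O(\epsilon\Lambda)$.*

*Proof.* For a valid certificate, (2) and Lemma 7 give
$$\sum_x\big(|\langle y_\ell(x),\delta_{j,\ell}\rangle|-4\sigma_\ell r_j\rho_x-\epsilon r_j^2\big)_+\ \lesssim\ \frac1{\epsilon r_j^2}\cdot\frac{\Lambda\sigma_\ell r_j^2}{t_\ell}\ \le\ \frac{\epsilon\Lambda}{k^2}.$$
Let $e(x)$ be twice the sum of these positive parts over $j$ and $\ell$, so that $\sum_xe(x)\lesssim\epsilon\Lambda$. Summing the differences between consecutive levels gives
$$\phi_{j,L}(x)\le\phi_{j,\ell}(x)+8\sigma_\ell r_j\rho_x+2L\epsilon r_j^2+e(x).$$
Since also $\phi\le U_{-1}$, we have $\phi\le U_L+e$. The first claim now follows from $U_L=U_{-1}-\sum_\ell h_\ell$ and Lemma 8.

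For the second claim, let $v$ be a unit vector orthogonal to $V_\ell$. Then $\sum_x\langle u_x,v\rangle^2\le\sigma_\ell\Lambda/k$ and $\langle c_j^*,v\rangle=n_j^{-1}\sum_{x\in P_j}\langle u_x,v\rangle$. By Cauchy–Schwarz,
$$\|c_j^*-\Pi_\ell c_j^*\|^2\le\frac{\sigma_\ell\Lambda}{kn_j}.\tag3$$
Choose $c_j=\Pi_Lc_j^*$, $r_j=10\sqrt{\Lambda/(kn_j)}$ and $z_{j,\ell}=J_\ell v_{j,\ell}$. By (3) we have $\|v_{j,\ell}\|\le\sqrt{\sigma_\ell}\,r_j/10$. Lemma 2 gives $\|\delta_{j,\ell}\|^2\le0.08\sigma_\ell r_j^2$ and, for every $x$,
$$|\phi_{j,\ell}(x)-\phi_{j,L}(x)|\le\sigma_\ell r_j\rho_x/5 .$$
So the certificate is valid, and $U_\ell\ge\phi$ for all $\ell$.

For $x\in P_j$ put $g(x)=\phi_{j,L}(x)-\phi(x)+2L\epsilon r_j^2$. By (3), serving each $P_j$ from $c_j$ costs at most $\mathbf{OPT}+\epsilon\Lambda$. Also $\mathbf{cost}(C)\ge\mathbf{OPT}$ and $\sum_jn_jr_j^2=100\Lambda$. Hence $\sum_xg(x)\lesssim\epsilon\Lambda$.

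Next, $h_\ell\le U_{\ell-1}-\phi\le g+g_\ell$, where $g_0(x)=4\rho_x\|c_j-a_x\|$ and $g_\ell(x)=17\sigma_\ell r_j\rho_x$ for $\ell\ge1$. Distinguishing whether $g\ge g_\ell$, we bound the sum on the right of Lemma 8 by
$$2\sum_xg(x)+4\epsilon\sum_{x:\rho_x>0}\frac{g_\ell(x)^2}{\sigma_\ell^2\rho_x^2}\ \lesssim\ \epsilon\Lambda .$$
The value is thus at most $\Lambda+\sum_xU_L(x)+\tilde O(\epsilon\Lambda)$. Finally $U_L-\phi\le g+8\sigma_Lr_j\rho_x$, whose sum is $\tilde O(\epsilon\Lambda)$ by Cauchy–Schwarz. Since $\mathbf{cost}(C)\le\mathbf{OPT}+\epsilon\Lambda$, the claim follows. □

**The compression.** We divide $\epsilon$ by a polylogarithmic factor. Lemmas 5 and 6 for the first scheme, and Lemma 9 for the second, then give the upper bound.

**THEOREM 10.** *k-means has a compression of size $\min\{k/\epsilon^3,\ k^3/\epsilon^2\}$ that lifts solutions.*

## 5. THE HARD INSTANCES

An instance with a threshold $\Theta>0$ *encodes* a list of formulas *with gap $\epsilon$* if $\mathbf{OPT}\le\Theta$ when at least one formula is satisfiable, and $\mathbf{OPT}\ge(1+3\epsilon)\Theta$ otherwise. The formulas have length $s$, which we take to be large. We use rational coordinates and weights whose magnitudes and common denominator are polynomial in $s$. After scaling and translating, $n,d,\Delta\le\mathrm{poly}(s)$.

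A *network* is a simple graph of maximum degree three. Its edges are *wires*, which carry bits, and its vertices are *gates*. A gate may require an AND, a NOT or a copy relation among its wires, require its wire to be 1, or require nothing. Each such gate has a quadratic *penalty* with bounded integer coefficients, which is 0 if the requirement holds and at least 1 otherwise. For example, $c=a\wedge b$ has penalty $ab-2ac-2bc+3c$. There is one more type of gate: a *port* has one wire and requires it to equal a bit supplied from outside. A Boolean circuit converts to a network of linear size.

### 5.1 Many Clusters

**One network serves all formulas.**

**LEMMA 11.** *Let $\varphi_1,\dots,\varphi_T$ be 3-CNF formulas with at most $N\ge T$ clauses each. In polynomial time one can construct a network with $m$ gates, $N\le m\le N\,\mathrm{polylog}\,N$, and a bit for every port and every slot $\tau\in\{1,\dots,T\}$. The ports are divided into blocks of size $O(\log N)$, and the blocks into quadruples, such that:*

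*(a) In each slot, each quadruple has two zeros and two ones.*

*(b) If $\varphi_\tau$ is satisfiable and all ports receive their bits from slot $\tau$, some assignment to the wires violates no gate.*

*(c) If no $\varphi_\tau$ is satisfiable and each block receives its bits from an arbitrary slot, every assignment violates at least $\nu=m/\mathrm{polylog}\,N$ gates.*

*These properties survive complementing the four bits of any quadruples in any slots.*

*Proof.* By Dinur's quasilinear PCP [14] and the degree reduction of [32], we can transform $\varphi_\tau$ in polynomial time into a 3-CNF formula $\varphi'_\tau$ with at most $N\,\mathrm{polylog}\,N$ clauses, in which each variable occurs at most $c=O(1)$ times. If $\varphi_\tau$ is satisfiable, so is $\varphi'_\tau$. Otherwise every assignment violates a constant fraction of its clauses. Taking disjoint copies and padding, we give all $\varphi'_\tau$ the same number $M\ge N$ of clauses.

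The network has $3M$ free variables and makes $c$ copies of each. A Beneš network [5] permutes the copies. It has $O(M\log M)$ binary switches and realizes every permutation, with switch settings computable in polynomial time. Its first $3M$ outputs are optionally negated and are then tested in triples, as clauses. Each switch and each optional negation has a *control bit*. Suitable control bits make the network test $\varphi'_\tau$.

We use one block per control bit. In slot $\tau$, the block supplies this control bit for $\varphi'_\tau$ and the binary digits of $\tau$. A supplied bit $b$ is represented by a quadruple $(0,b,1,1-b)$. The network recovers $b$ as the XOR of the first two ports and ignores the other two. Finally, we place a constant-degree expander on the blocks and check along each of its edges that the two slot numbers agree. There are $m=O(M\log^2N)$ gates. Properties (a) and (b) and the invariance under complementing are immediate.

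For (c), suppose that $v$ gates are violated. An expander edge between blocks with different slots causes a violation in its own check or in the decoding of one of its blocks. So there are $O(v)$ such edges. By expansion, all but $O(v)$ blocks use the same slot $\tau$. Hence all but $O(v)$ of the switches, negations, copying trees and clause tests work as prescribed for $\varphi'_\tau$. Each of them lies on the routes to $O(1)$ clauses. The free variables therefore satisfy all but $O(v)$ clauses of $\varphi'_\tau$, and $v=\Omega(M)$. □

Fix an odd integer $a\ge3$ and an integer $b\ge a^2+a$. Let $q\in[s^2,2s^2]$ be prime, and put
$$D=q^{(a-1)/2},\qquad T=\frac{q^a-1}{q-1},\qquad N=q^b,\qquad W=q^4D,\qquad\gamma=1/W .$$
Note that $D^2\le T\le2D^2$. We are given $t=TN/q$ formulas of length $s$. We split them into $T$ lists of $N/q$, express the OR of each list by a formula $\varphi_\tau$ with at most $N$ clauses, and apply Lemma 11. For a port $x$, let $s_{x,\tau}=1$ if its bit in slot $\tau$ is 0, and $s_{x,\tau}=-1$ otherwise.

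**Columns.** A *column* is a subspace $A$ of $\mathbb F_q^{2a-1}$ of dimension $a$. Let $B$ range over the subspaces of dimension $a-1$. The relation $B\subset A$ is a $T$-regular bipartite graph with $Z\le q^{a^2}$ vertices on each side. We decompose it into $T$ perfect matchings and write $B(A,\tau)$ for the partner of $A$ in matching $\tau$.

Using one real coordinate for each element of $\mathbb F_q^{2a-1}$, define
$$f_A=\mathbf 1_A/D,\qquad p_B=\mathbf 1_B/D,\qquad v_{A,\tau}=p_{B(A,\tau)}-f_A/q .$$
Counting the elements of intersections gives the following facts.

- $\|f_A\|^2=q$ and $\|p_B\|^2=1$. Distinct $p_B$ have inner product at most $1/q$.
- $\langle f_A,p_B\rangle=1$ if $B\subset A$, and it is at most $1/q$ otherwise.
- For fixed $A$, the vectors $v_{A,\tau}$ are orthogonal to each other and to $f_A$. They have squared norm $1-1/q$.
- If $A\ne A'$ both contain $B$, then $f_A-p_B$ is orthogonal to every vector supported on $A'$.

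We take several *copies* of this structure on disjoint coordinates. We assign the blocks to columns so that each column receives at most $D$ ports. This needs $O(m/D)$ columns in all. A port $x$ in column $A$ gets the vector
$$\xi_x=\frac{\gamma}{2(1-1/q)}\sum_\tau s_{x,\tau}v_{A,\tau}.$$
It is supported on $A$, is orthogonal to $f_A$, and satisfies
$$\langle\xi_x,p_{B(A,\tau)}\rangle=\gamma s_{x,\tau}/2,\qquad\|\xi_x\|\le2q^{-4}.$$

We go through the quadruples in turn and decide in which slots to complement them. The inner product of a current vector $\xi_x$ with an earlier vector $\xi_y$ is a linear form in these $T$ signs, of norm at most $\gamma\|\xi_y\|$. By Lemma 3 we can therefore ensure
$$|\langle\xi_x,\xi_y\rangle|\le\gamma/q\qquad\text{for ports }x,y\text{ in different columns.}\tag4$$

**Rows.** We distribute the gates among $\lceil2m/D\rceil$ *rows*, subject to three conditions.

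1. A row has at most $D$ gates, and at most one port from each copy.
2. Gates at distance one or two lie in different rows.
3. At most one wire joins any two rows.

This can be done greedily. When a gate is placed, at most $m/D+ZD+9D+9$ rows are excluded, and this is less than $2m/D$ because $m\ge q^{a^2+a}$. Row $j$ gets a unit vector $e_j$ in a new coordinate.

There will be one point for every wire and one for every port. A wire point is *incident* to the two gates of its wire, and a port point to its port. For each incidence we introduce a bit $\chi_{x,g}$, meaning that the point $x$ joins the row of $g$. We orient the wires. The head $g$ of a wire reads its value as $\chi_{x,g}$, and the tail $g'$ reads it as $1-\chi_{x,g'}$. The penalty of a port $g$ with port point $x$ is the squared difference between $\chi_{x,g}$ and the value of its wire. The penalty of every gate now has the form
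$$\pi_g(\chi)=\pi_g(0)+\sum_x\alpha_{x,g}\chi_{x,g}+\sum_{\{x,y\}}\alpha_{x,y}\chi_{x,g}\chi_{y,g},$$
with sums over the incident points and bounded integer coefficients.

For each pair $x,y$ incident to a common gate we create a coordinate, in which $x$ has entry 1 and $y$ has entry $-\alpha_{x,y}/2$. This gives vectors $\psi_x$ of norm $O(1)$. They satisfy $2\langle\psi_x,\psi_y\rangle=-\alpha_{x,y}$ for these pairs and are orthogonal otherwise. Fix an integer constant $K\ge1$ such that $2K\sum_x\chi_{x,g}-\pi_g(\chi)$ is nondecreasing in every bit, for every gate.

**The points.** The instance consists of *sites* and *light points*. The sites are the vectors $e_j$, of weight $W$, and the vectors $p_B$ of all copies, of weight $W'=q(q-1)DW$. We let $k$ be the number of sites, so $k=\Theta(m/D)$. The light points are:

- for a wire between gates $g,g'$ in rows $j,j'$, the point $x=(1+\zeta_{x,g})e_j+(1+\zeta_{x,g'})e_{j'}+\psi_x$, of weight 1;
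- for a port $g$ in row $j$ and column $A$, the point $x=(1+\zeta_{x,g})e_j+f_A+\xi_x+\psi_x$, of weight 1;
- for every column $A$, the *token* $f_A$, of weight $\omega=(K+1)qD$.

To define the small shifts $\zeta$, let $y_{x,g}=e_{j'}+\psi_x$ for a wire point and $y_{x,g}=f_A+\xi_x+\psi_x$ for a port point. Put
$$2\zeta_{x,g}=\gamma\big(2K+2-\alpha_{x,g}-\|y_{x,g}\|^2\big)=O(q\gamma).$$

A light point is *admissible* for the sites $e_j$ of its rows, and for the sites $p_B$ with $B$ contained in its column. Its inner product with any other site is at most $1/2$. Its norm is $O(\sqrt q)$.

Define the *score* of a cluster $Q$ as
$$h(Q)=\max_c\sum_{x\in Q}w_x\big(2\langle x,c\rangle-\|c\|^2-1-2\gamma\cdot[x\text{ is light}]\big).\tag5$$
The term of a site $z$ is $-w_z\|c-z\|^2$. The cost of a partition is $C_0$ minus its total score, where
$$C_0=\sum_{x\text{ light}}w_x(\|x\|^2-1-2\gamma)=O(q^2m).$$
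If $Q$ consists of one site $z$ and a set $M$ of light points, and $w(Q)$ is its total weight, then
$$h(Q)=\sum_{x\in M}w_x\big(2\langle x,z\rangle-2-2\gamma\big)+\frac{\|\sum_{x\in M}w_x(x-z)\|^2}{w(Q)}.\tag6$$

**Unintended clusters do not help.**

**LEMMA 12.** *(a) Every set of light points has score at most $O(q^2D)$.*

*(b) In a partition into $k$ possibly empty parts, the parts that do not contain exactly one site have total score at most 0.*

*(c) If $Q$ contains exactly one site, and $Q'$ results from deleting the points not admissible for it, then $h(Q)\le\max\{0,h(Q')\}$.*

*Proof.* (a) A nonempty set $M$ of light points has score
$$\frac1{w(M)}\sum_{x,y\in M}w_xw_y\big(\langle x,y\rangle-1-2\gamma\big).$$
Suppose $x$ and $y$ share neither a row nor a column. If their columns meet in a subspace $B$ of dimension $a-1$, then
$$\langle x,y\rangle=1+\langle\xi_x,p_B\rangle+\langle\xi_y,p_B\rangle+\langle\xi_x,\xi_y\rangle\le1+2\gamma$$
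by (4), where $\xi=0$ for a token. In all other cases $\langle x,y\rangle=O(1/q)$. So these pairs contribute nothing positive. For each $x$, the remaining points $y$ have total weight $O(qD)$ and satisfy $\langle x,y\rangle=O(q)$.

(b) By (5), the score is subadditive. Sites have mutual distance at least 1 and weight at least $W$. A part with $i\ge2$ sites therefore has score at most $-(i-1)W/2+O(q^2D)$. The number of parts without a site is the sum of $i-1$ over these parts. The claim follows from (a), since $W=q^4D$.

(c) Let $z$ be the site, let $c$ attain (5), and suppose $h(Q)\ge0$. By (a) we have $W\|c-z\|^2=O(q^2D)$, so $\|c-z\|=O(1/q)$. Every inadmissible point then has a negative term in (5). □

**Intended clusters evaluate the network.**

**LEMMA 13.** *(a) Let $Q$ consist of $e_j$ and a set $M$ of admissible points. For the gates $g$ of row $j$, let $\chi_{x,g}$ indicate whether $x\in M$. Then*
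$$h(Q)=\gamma\Big(2K|M|-\sum_{g\text{ in row }j}\big(\pi_g(\chi)-\pi_g(0)\big)\Big)\pm O(\gamma|M|/q).$$

*(b) Let $Q$ consist of $p_B$, a set $I$ of admissible tokens, and a set $M$ of admissible port points. Let $M^+\subseteq M$ contain the points whose column has its token in $I$. Let $s_x$ be the sign of $x$ in the slot that matches its column to $B$. Then*
$$h(Q)\le\gamma\Big((K-1)\omega|I|+\sum_{x\in M^+}(2K+s_x)\Big)+O(\gamma|M|/q).$$
*If $|I|=1$ and $M=M^+$, then $h(Q)$ equals the main term up to $O(\gamma D/q)$.*

*Proof.* (a) We have $|M|\le3D$. The wire points of $M$ lead to distinct rows, and its port points come from distinct copies. Hence
$$\Big\|\sum_{x\in M}(x-e_j)\Big\|^2=\sum_{x\in M}\|y_{x,g}\|^2-\sum_{\{x,y\}}\alpha_{x,y}\pm O(q\gamma|M|).$$
Here the second sum runs over the pairs in $M$ at a common gate, which must lie in row $j$. The error comes from the shifts $\zeta$. The whole expression is $O(q|M|)$. Replacing the denominator $W+|M|$ in (6) by $W$ therefore changes the score by $O(\gamma|M|/q^3)$. The definition of $\zeta$ now gives the formula.

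(b) The first sum in (6) equals $-2\gamma\omega|I|+\gamma\sum_{x\in M}(s_x-2)$. The offset $f_A-p_B$ of a token has squared norm $q-1$. It is orthogonal to the offsets of the tokens and port points of all other columns containing $B$. With $S=\sum_{x\in M}(x-p_B)$, the numerator in (6) is therefore
$$\omega^2(q-1)|I|+2\omega\sum_{x\in M^+}(q-1-\gamma s_x/2)+\|S\|^2 .$$

Two points of $M$ in different columns lie in different rows, so their offsets have inner product $\langle\xi_x,\xi_y\rangle\le\gamma/q$. Thus $\|S\|^2\le O(qD|M|)+\gamma|M|^2/q$. Since $w(Q)\ge W'+|M|$, this term contributes $O(\gamma|M|/q)$.

For the other terms we use $w(Q)\ge W'$ and $\omega(q-1)/W'=(K+1)\gamma$. A token contributes at most $(K-1)\omega\gamma$ in total, and a point of $M^+$ at most $(2K+s_x)\gamma+O(\gamma^2)$. A point of $M\setminus M^+$ contributes $(s_x-2)\gamma<0$.

If $|I|=1$ and $M=M^+$, then $|M|\le D$ and $w(Q)=W'(1+O(\gamma/q))$. The quotient in (6) is $O(\omega\gamma)$, so these estimates lose only $O(\gamma D/q)$. □

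**The encoding.**

**THEOREM 14.** *For fixed $a$ and $b$ as above, a deterministic polynomial-time algorithm encodes $t=TN/q\ge D^2N/q$ formulas with gap $\epsilon=1/(q^7D)$. The instance has $k=\tilde O(N/D)$ and at most $k/\epsilon$ distinct points.*

*Proof.* Let $m_w$, $m_p$ and $m_c$ be the numbers of wires, ports and columns, and put
$$H=\gamma\Big(2K(m_w+m_p)+\sum_g\pi_g(0)+\frac{m_p}2+(K-1)\omega m_c\Big).$$

Suppose $\varphi_\tau$ is satisfiable, and take the assignment of Lemma 11(b). Send each wire point to the row of its head if the wire carries 1, and to the row of its tail otherwise. Send the token of each column $A$ to $p_{B(A,\tau)}$. Send a port point to its row if its bit is 1, and to the site of its token otherwise. Every $p_B$ receives exactly one token, and exactly half of the port bits are 0. By Lemma 13 the total score is at least $H-O(\gamma m/q)$.

Now suppose no formula is satisfiable, and take an optimal partition that keeps copies of a point together. Call a part *regular* if it contains exactly one site. If the token of $A$ lies in a regular part with the site $p_{B(A,\tau)}$, give the column $A$ the slot $\tau$. Otherwise give it any slot. Let $s_x$ be the sign of port $x$ in the slot of its column.

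Set $\chi_{x,g}=1$ if $x$ lies in a regular part with the site of the row of $g$, and $\chi_{x,g}=0$ otherwise. If both bits of a wire point are 0, raise one of them to 1. The two gates of each wire now read the same value.

We bound the score by Lemmas 12 and 13. The main terms in Lemma 13 are nonnegative, and by the choice of $K$ they do not decrease when a bit is raised. They also do not decrease if we credit $(K-1)\omega$ to every token, and $2K+s_x$ to every port point with $\chi_{x,g}=0$. By Lemma 11(a),
$$\sum_{\text{port points with }\chi_{x,g}=0}s_x=\frac{m_p}2-E,$$
where $E$ counts the port points for which $\chi_{x,g}$ differs from the supplied bit. The total score is therefore at most
$$H-\gamma\Big(\sum_g\pi_g(\chi)+E\Big)+O(\gamma m/q).$$
Every violated gate of the network adds at least 1 to the expression in parentheses. By Lemma 11(c), this expression is at least $\nu$.

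Put $\Theta=C_0-H+\gamma\nu/4$. Since $m/q=o(\nu)$, we have $\mathbf{OPT}\le\Theta$ in the first case and $\mathbf{OPT}\ge\Theta+\gamma\nu/2$ in the second. As $0<\Theta=O(q^2m)$, the relative gap exceeds $3\gamma/q^3=3\epsilon$. There are $O(m)$ distinct points, while $k/\epsilon\ge2q^7m$. □

### 5.2 Two Clusters

**THEOREM 15.** *There is an absolute constant $c_0$ with the following property. Fix $k\ge2$ and a sufficiently large constant $c$. A deterministic polynomial-time algorithm encodes $t=\Theta(s^c)$ formulas in a k-means instance with gap $\epsilon=\Theta(t^{-1/2}s^{-c_0})$.*

*Proof.* It suffices to treat $k=2$. For larger $k$ we add $k-2$ points so far away that each forms its own cluster. Let $t=2^{r-1}$ with $r$ odd, and index the formulas by the antipodal pairs $\pm v\in\{\pm1\}^r$. In this proof bits are written as signs, and the degree of $\mathrm{poly}(s)$ does not depend on $c$.

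*The network.* Take a network of size $\mathrm{poly}(s)$ whose $p$ ports come in pairs. It reads a formula from the products of the pairs, and it has an assignment without violations exactly if this formula is satisfiable. Write the value of wire $i\ge1$ as $\chi_0\chi_i$, with signs $\chi_0,\chi_1,\dots$. The total penalty $\pi(\chi)$ of the gates other than ports is then a constant plus a quadratic form in $\chi$. Using one coordinate per pair of indices, as in Section 5.1, we obtain vectors $\psi_i$ with
$$\Big\|\sum_i\chi_i\psi_i\Big\|^2=\mathrm{const}-\pi(\chi).$$
We add to each $\psi_i$ a unit vector $f_i$ in a new coordinate, which changes only the constant.

*The tables.* For the wire $i$ of each port choose an odd function $b_i:\{\pm1\}^r\to\{\pm1\}$, so that the products over the pairs at $v$ spell the formula indexed by $\pm v$. This leaves one free sign for each pair of ports and each formula.

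Let $r=2l+1$. The Fourier coefficient of majority at a set of size $2j+1$ has absolute value
$$2^{-2l}\binom{2l}{l}\binom lj\Big/\binom{2l}{2j}$$
[31, Theorem 5.19]. This is at least $2^{-r/2}/r^2$, because $\binom{2l}{2j}\le(l+1)\binom lj^2$. Dividing the Fourier coefficients of $b_i$ by those of majority gives an odd function $g_i$ with
$$\mathbf E_y\big[g_i(y)\,\mathrm{sign}\langle y,v\rangle\big]=b_i(v)\qquad\text{for all }v .$$
By Parseval's identity, each value $g_i(y)$ is a linear form of norm at most $r^22^{r/2}$ in the free signs. By Lemma 3 we can ensure $|\beta g_i(y)|\le1/2$ for all $i$ and $y$, where $\beta=2^{-(r+1)/2}/r^3$.

We now define weighted vectors $z$ of three kinds, using $r$ new coordinates $e_1,\dots,e_r$:

- the vectors $\psi_i$, of weight 1;
- for each port wire $i$ and each $y\in\{\pm1\}^r$, a *table vector* $y+f_i$, of weight $2^{-r}(1+\beta g_i(y))$;
- the *selectors* $Me_1,\dots,Me_r$, of weight 1.

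Here $M=2Q^2$, where $Q=\mathrm{poly}(s)$ is an integer that is at least $r+1$ and at least $\sum w_z\|z\|$ over the first two kinds.

Consider a sum $S=\sum_z\chi_zw_zz$ with $\chi_z\in\{-1,0,1\}$. If the selectors have signs $v\in\{\pm1\}^r$, then $\langle y+f_i,S\rangle$ has the sign of $\langle y,v\rangle$ and absolute value at least 1. Call $\chi$ *proper* if it has no zero and every table vector carries this sign. The function $y\,\mathrm{sign}\langle y,v\rangle$ is even in $y$, and its mean is a fixed multiple of $v$. For proper $\chi$ this gives $S=M'v+\sum_i\chi_i\psi_i+\beta\sum_{\text{ports}}b_i(v)f_i$ with a constant $M'$. Therefore
$$\|S\|^2=\mathrm{const}-\pi(\chi)+2\beta\sum_{\text{ports}}\chi_ib_i(v).\tag7$$
The maximum of (7) is $\mathrm{const}+2\beta p$ if some formula is satisfiable. Otherwise it is smaller by at least $4\beta$.

*The points.* Let $Y=\mathrm{poly}(s)$ be an integer greater than 8 and than $\sum_zw_z(1+\|z\|^2)$. The instance contains $z$ and $-z$, each of weight $w_z$, for all $z$. It also contains the two points $\pm e_0/Y$ in a new coordinate, each of weight $Y^4$. Using these two as centers costs at most $2Y$, whereas putting them in one cluster costs at least $2Y^2$. So an optimal partition separates them.

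Let $2V$ be the total weight. The part containing $e_0/Y$ has weighted sum $Y^3e_0+S$, with $S$ as above, and weight $V+\mu$ with $|\mu|\le Y$. All points sum to zero, so the cost is a constant minus
$$\big(Y^6+\|S\|^2\big)\cdot\frac{2V}{V^2-\mu^2}.\tag8$$

Suppose we change some $\chi_z$ from 0 to the sign of $\langle z,S\rangle$, taking either sign in case of a tie. This changes $\mu$ by $w_z$, and hence the logarithm of the second factor by at most $4w_z/Y^7$. If $z$ is a selector or some $\psi_i$, then $\|S\|^2$ grows by at least $w_z$. The same holds for a table vector once no selector is zero. The logarithm of the first factor then grows by at least $w_z/(2Y^6)$, so (8) increases. Correcting the sign of a table vector also increases (8).

An optimal partition is therefore proper, and it has $\mu=0$. By (7), the optimal costs in the two cases differ by at least $8\beta/V$, while both are at most $2Y$. The relative gap is $t^{-1/2}/\mathrm{poly}(s)$.

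Finally, to obtain a polynomial common denominator, we round $\beta g_i(y)$ toward zero to a multiple of $2^{-2r}$. This keeps the functions odd. It changes (7) by at most $2^{-2r}\mathrm{poly}(s)$, which is $o(\beta)$ for large $c$. □

## 6. APPLICATIONS

### 6.1 The Limits of Compression

**THEOREM 16.** *Let $\delta>0$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, k-means has neither a compression nor a deterministic lossy compression of size*

*(a) $k^{1+o(1)}/\epsilon^{3-\delta}$, or*

*(b) $k^{1-\delta}/\epsilon^{c}$, for any constant $c$, or*

*(c) $1/\epsilon^{2-\delta}$, for any one fixed $k\ge2$.*

*Parts (a) and (b) hold even for inputs with at most $k/\epsilon$ distinct points.*

*Proof.* Suppose that an instance encoding $t$ formulas is compressed to $o(t)$ bits. The threshold $\Theta$ takes $O(\log s)$ further bits. An estimate in $(1\pm\epsilon)\mathbf{OPT}$ is at most $(1+\epsilon)\Theta$ exactly when some formula is satisfiable, so Lemma 4(i) applies. For a deterministic lossy compression we use the solver as the oracle, lift its reply, and compare the cost of the solution with $(1+\epsilon)\Theta$. Then Lemma 4(ii) applies. It remains to check the sizes, and we may assume $\delta<1$.

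For (a), use Theorem 14 with $\delta(a-1)/2\ge23$ and $b=a^2+a$. The number of bits is at most
$$q^{o(1)}\,\frac ND\,(q^7D)^{3-\delta}\ \le\ q^{22+o(1)}D^{-\delta}\,t\ =\ o(t).$$

For (b), use Theorem 14 with $a=3$. The number of bits is at most $q^{O(c+1)}N^{-\delta}t$, which is $o(t)$ for large $b$.

For (c), Theorem 15 gives at most $t^{1-\delta/2}s^{2c_0+o(1)}$ bits. This is $o(t)$ when $t$ is a large enough power of $s$. □

### 6.2 Dimension Reduction

Larsen and Nelson [27] showed that dimension about $1/\epsilon^2$ is needed to preserve all distances. To preserve only the optimal k-means cost, one dimension would suffice if time were unlimited. In polynomial time, the exponent 2 is needed for this weaker task as well.

**COROLLARY 17.** *Let $0<\delta<2$. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no randomized polynomial-time algorithm maps every input $(\mathcal P,k,\epsilon)$ to a weighted point set $\mathcal P'$ and an offset $\lambda$ such that:*

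- *$\mathcal P'$ has at most as many distinct points as $\mathcal P$, and dimension $\tilde O(k^{o(1)}/\epsilon^{2-\delta})$;*
- *the coordinates, the weights and $\lambda$ have $\tilde O(1)$ bits each;*
- *$\mathbf{OPT}(\mathcal P')+\lambda\in(1\pm\epsilon)\mathbf{OPT}(\mathcal P)$ with probability at least $0.9$.*

*Proof.* On inputs with at most $k/\epsilon$ distinct points, the output would be a compression of size $k^{1+o(1)}/\epsilon^{3-\delta}$. This contradicts Theorem 16(a). □
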